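# Dropout: Sharp Capacity Control With and Without Retentiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the capacity control provided by dropout depends on the input distribution. For two-layer ReLU networks of dropout complexity at most $\alpha$, Arora, Bartlett, Mianjy and Srebro bounded the Rademacher complexity by $2\alpha\sqrt{d/(\beta n)}$, where $\beta$ is the retentiveness of the inputs. Under the same assumptions, we bound the generalization gap by a constant times $\alpha\sqrt{d\log(e/\beta)/n}+(\alpha d/(\sqrt\beta\,n))^{2/3}$. Lower bounds match the first term up to a constant and, in high dimension, the second up to a logarithmic factor. If the empirical regularizer, which is the quantity dropout penalizes, is also bounded, then the second term disappears and retentiveness is not needed. The resulting bound holds at every width, has an optimal logarithmic factor, and extends to matrix sensing with arbitrary measurements.

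## 1 Introduction

Dropout trains a network while deleting a random subset of its units at each step (Hinton et al., 2012; Srivastava et al., 2014). Under the squared loss, averaging over the deletions in the last hidden layer adds an explicit penalty to the empirical risk. This penalty charges each unit for its activity on the data rather than for the size of its incoming weights.

Arora et al. (2020) turned this observation into a generalization bound. They consider the class $\mathcal F_\alpha$ of two-layer ReLU networks in which the outgoing weights, each multiplied by the root mean square activation of its unit, have $\ell_1$ norm at most $\alpha$. They call the inputs $\beta$-retentive if every ReLU keeps at least a $\beta$ fraction of the second moment of its pre-activation. For such inputs, with a second moment matrix of rank $d$, their Theorem 2 gives

$$\mathfrak R_n(\mathcal F_\alpha)\le 2\alpha\sqrt{\frac{d}{\beta n}}.\tag{1}$$

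Their lower bound is smaller by a factor of order $1/\sqrt\beta$. This gap matters because $\beta$ is a worst case over all directions. It is zero for nonnegative inputs, and also for inputs with a constant coordinate.

In this paper, we determine the dependence on $\beta$ in the leading term and show when the assumption can be dropped. Our contributions are the following.

1. In Section 2, we give a generalization bound for dropout in matrix sensing under any measurement distribution with finite second moments. For matrix completion, it needs neither product sampling nor a lower bound on the sampling probabilities.

2. In Section 3, we prove our main result, Theorem 2. In the setting of (1), it replaces $1/\beta$ by $\log(e/\beta)$ in the $n^{-1/2}$ term. Theorem 3 shows that networks with bounded population and empirical complexities have a gap of order at most $\alpha\sqrt{d\log(e\min\{1/\beta,n/d\})/n}$, even when $\beta=0$.

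3. In Section 4, we prove lower bounds. They match Theorem 3 and the leading term of Theorem 2 up to constants, and show that the $n^{-2/3}$ term of Theorem 2 cannot be removed.

### 1.1 Related Work

The explicit regularizer of dropout was studied for generalized linear models by Wager et al. (2013), and for factored linear models by Cavazza et al. (2018) and Mianjy et al. (2018). Gao and Zhou (2016) bound the Rademacher complexity of dropout networks under additional constraints on the weights. Wei et al. (2020) prove a bound motivated by dropout for norm-bounded linear models. Path-norm bounds (Neyshabur et al., 2015; Lei and Xie, 2026) also need control of the weights, which the dropout penalty does not supply. To our knowledge, (1) has remained the best bound for $\mathcal F_\alpha$. Arora et al. (2020) give a $\beta$-free variant as well, but it changes the training set by random sign flips and doubles the empirical risk.

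Dictionaries normalized by empirical norms appear in the risk bounds of Barron et al. (2008) for greedy algorithms, and in those of Huang et al. (2008) for penalized least squares. These concern particular estimators, and they are the nearest precedents for Theorems 1 and 3.

Liang et al. (2025a,b) study a different data-dependent path norm, induced by the stability of gradient descent. Their upper bounds discard a region of small probability, and their lower bounds use neurons that are active on small caps. We use both ideas.

The proof of Theorem 2 also uses Gaussian perturbations from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002), and the comparison of a convex body with a smaller copy of itself (Blum and Kalai, 1999). The new step is to perturb a neuron by two independent draws from the unit ball of the dropout penalty. This bounds the number of sample points on which any neuron can be large.

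**Matrix Completion with Dropout.** Under product sampling, the regularizer induced by dropout is a squared weighted trace-norm (Arora et al., 2020), so the bounds of Foygel et al. (2011) apply. For general sampling, Foygel et al. obtain an $n^{-1/2}$ rate by smoothing the weights, which changes the penalty. We analyze the dropout penalty itself, counting sign patterns as in Srebro et al. (2004).

### 1.2 Notation and Preliminaries

The sample consists of $n$ i.i.d. copies $(x_i,y_i)$ of a pair $(x,y)$ with $|y|\le1$ and $\mathbb E\|x\|^2<\infty$. We write $P$ for the law of $x$, $P_n$ for its empirical measure, and $\widehat{\mathbb E}$ for sample averages. The population and empirical risks are $L(f)=\mathbb E(y-f(x))^2$ and $\widehat L(f)=\widehat{\mathbb E}(y-f(x))^2$.

Let $\sigma(z)=\max\{z,0\}$, let $\Pi_T$ be the projection onto $[-T,T]$, and put $\Pi=\Pi_1$. Note that $\widehat L(\Pi f)\le\widehat L(f)$. With independent uniform signs $\epsilon_i$, the expected Rademacher complexity is

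$$\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\epsilon_if(x_i).$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. Throughout, $\alpha>0$ and $\delta\in(0,1)$ are fixed before the sample is drawn. All proofs are in the appendices.

## 2 Matrix Sensing

We start with matrix sensing, where the simplest of our arguments suffices. The input is a random matrix $A\in\mathbb R^{d_2\times d_0}$. Factors $U$ and $V$ with columns $u_j,v_j$, $j\le d_1$, define the predictor $f_{U,V}(A)=\langle UV^\top,A\rangle$. Dropping columns at rate $p$ gives the objective $\widehat L+\frac p{1-p}\widehat R$ (Arora et al., 2020). The regularizer and its population version are

$$\widehat R(U,V)=\sum_{j=1}^{d_1}\widehat{\mathbb E}(u_j^\top Av_j)^2,\qquad R(U,V)=\sum_{j=1}^{d_1}\mathbb E(u_j^\top Av_j)^2.$$

**Theorem 1.** *Let $d=d_0+d_2\le n$. With probability at least $1-\delta$, for every width $d_1$ and all factors with $\max\{R(U,V),\widehat R(U,V)\}\le\alpha^2/d_1$,*

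$$L(\Pi f_{U,V})-\widehat L(\Pi f_{U,V})\lesssim\alpha\sqrt{\frac{d\log(en/d)}n}+\sqrt{\frac{\log(1/\delta)}n}.$$

In this normalization, Theorem 1 of Arora et al. (2020) gives the rate $\alpha\sqrt{d\log d/n}$ for noiseless matrix completion under a product distribution with sufficiently large probabilities. Our theorem allows bounded noise and arbitrary sampling. Its logarithm is also smaller when $n/d$ is much less than $d$. In exchange, it requires a bound on $\widehat R$, which is observable and is penalized during training.

The proof truncates each rank-one term separately. The bound on $R$ makes the removed part small on the population, and the bound on $\widehat R$ makes it small on the sample.

## 3 Non-linear Networks

We turn to networks $f_w(x)=\sum_{j=1}^{d_1}u_j\sigma(v_j^\top x)$ of arbitrary width, with clipped output $g_w=\Pi f_w$. Put

$$a(v)^2=\mathbb E\,\sigma(v^\top x)^2,\qquad \widehat a(v)^2=\widehat{\mathbb E}\,\sigma(v^\top x)^2.$$

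The dropout objective is again $\widehat L+\frac p{1-p}\widehat R$, now with $\widehat R(w)=\sum_ju_j^2\,\widehat a(v_j)^2$. The population regularizer is $R(w)=\sum_ju_j^2a(v_j)^2$. By the Cauchy–Schwarz inequality, these control the two complexities

$$\alpha(w):=\sum_j|u_j|a(v_j)\le\sqrt{d_1R(w)},\qquad\widehat\alpha(w):=\sum_j|u_j|\widehat a(v_j)\le\sqrt{d_1\widehat R(w)}.$$

### 3.1 Generalization Bounds

Following Arora et al. (2020), define

$$\mathcal F_\alpha=\{f_w:\alpha(w)\le\alpha\},\qquad\mathcal G_\alpha=\{g_w:\alpha(w)\le\alpha\}.$$

Their generalization bounds, like ours, are for the clipped class $\mathcal G_\alpha$. Let $C=\mathbb E\,xx^\top$, $d=\operatorname{rank}(C)\ge1$ and $\|x\|_{C^\dagger}^2=x^\top C^\dagger x$.

**Assumption 1 ($\beta$-retentive).** For some $\beta\in[0,1/2]$, every $v$ satisfies $a(v)^2\ge\beta\,\mathbb E(v^\top x)^2$.

We allow $\beta=0$, which imposes no restriction. For $\beta>0$, we write $\ell=\log(e/\beta)$.

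**Theorem 2.** *Let the inputs be $\beta$-retentive with $\beta>0$. Then*

$$\mathfrak R_n(\mathcal G_\alpha)\lesssim\alpha\sqrt{\frac{d\ell}n}+\left(\frac{\alpha d}{\sqrt\beta\,n}\right)^{2/3}.\tag{2}$$

*If $n\le d/(\alpha^2\beta)$, then also*

$$\mathfrak R_n(\mathcal G_\alpha)\lesssim\left(\frac{\alpha d\log(e\ell)}{\sqrt\beta\,n\,\ell}\right)^{2/3}.\tag{3}$$

*Without clipping, for every $r>0$,*

$$\mathfrak R_n(\mathcal F_\alpha)\lesssim\alpha\sqrt{\frac{d\ell}n}+\frac{\alpha r\ell\sqrt d}{\sqrt\beta\,n}+\alpha\sqrt{\frac{\mathbb E\big[\|x\|_{C^\dagger}^2\mathbf 1\{\|x\|_{C^\dagger}>r\}\big]}{\beta n}}.\tag{4}$$

For inputs with $\|x\|_{C^\dagger}\le r$, the last term of (4) vanishes, so $1/\sqrt\beta$ multiplies only a term of order $1/n$. For any fixed retentive distribution, the choice $r=n^{1/4}$ gives

$$\limsup_{n\to\infty}\sqrt n\,\mathfrak R_n(\mathcal F_\alpha)\lesssim\alpha\sqrt{d\log(e/\beta)},\tag{5}$$

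whereas (1) gives $2\alpha\sqrt{d/\beta}$. Bound (2) is uniform over all $\beta$-retentive distributions, and it yields the following guarantee.

**Corollary 1.** *Under the assumption of Theorem 2, with probability at least $1-\delta$, every $g\in\mathcal G_\alpha$ satisfies*

$$L(g)-\widehat L(g)\lesssim\alpha\sqrt{\frac{d\ell}n}+\left(\frac{\alpha d}{\sqrt\beta\,n}\right)^{2/3}+\sqrt{\frac{\log(1/\delta)}n}.$$

At constant confidence, and for $\alpha\ge1\ge\varepsilon$, the sample size sufficient for a gap of $\varepsilon$ therefore improves in order from

$$\frac{\alpha^2d}{\beta\varepsilon^2}\qquad\text{to}\qquad\frac{\alpha^2d\log(e/\beta)}{\varepsilon^2}+\frac{\alpha d}{\sqrt\beta\,\varepsilon^{3/2}}.$$

**Bounds without Retentiveness.** The second term in (2) comes from neurons that are nearly silent on the population but large on a few training points. The empirical regularizer charges for such neurons, so bounding it removes the term.

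**Theorem 3.** *Let the inputs be $\beta$-retentive with $\beta\ge0$. Let $n\ge d$ and $D=\min\{1/\beta,\,n/d\}$. With probability at least $1-\delta$, every network with $\max\{\alpha(w),\widehat\alpha(w)\}\le\alpha$ satisfies*

$$L(g_w)-\widehat L(g_w)\lesssim\alpha\sqrt{\frac{d\log(eD)}n}+\sqrt{\frac{\log(1/\delta)}n}.$$

With $\beta=0$, this covers image data and networks with biases. The training set is left unchanged, and the empirical risk has coefficient one.

## 4 Role of Retentiveness

We now show that the remaining dependence on $\beta$ is unavoidable. The examples live in $\mathbb R^d$, so their rank is at most $d$ and the upper bounds apply with this value of $d$.

**Theorem 4 (Lower bounds).** *There is an absolute constant $D_0$ such that each of the following holds for some finitely supported $\beta$-retentive distribution on $\mathbb R^d$ with a constant label.*

*(a) If $\beta\ge0$, $d\ge3$, $D=\min\{1/\beta,n/d\}\ge D_0$ and $1\le\alpha\le D^{1/20}$, then*

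$$\mathbb E\sup_{\alpha(w),\,\widehat\alpha(w)\le\alpha}\big[L(g_w)-\widehat L(g_w)\big]\gtrsim\alpha\sqrt{\frac{d\log D}n}.$$

*The distribution depends only on $d$, $\beta$ and $D$.*

*(b) If $0<\beta\le1/D_0$, $d\ge16\ell$, $\alpha\ge1$ and $n\le d/(216\,\alpha^2\beta^2\ell)$, then*

$$\mathbb E\sup_{\alpha(w)\le\alpha}\big[L(g_w)-\widehat L(g_w)\big]\gtrsim\min\left\{1,\left(\frac{\alpha d}{\sqrt\beta\,n\,\ell}\right)^{2/3}\right\}.$$

Part (a) matches Theorem 3 up to a constant. For $\beta>0$, a single distribution serves for all $n\ge d/\beta$. Since $\mathcal F_\alpha=\alpha\mathcal F_1$, the bound (5) is then optimal for every $\alpha$. Part (b) matches (3) up to a factor of order $(\log\log(1/\beta))^{2/3}$ whenever that bound is nontrivial. Together, the two parts cover all sample sizes.

**Corollary 2.** *Let $\beta>0$ be smaller than a suitable absolute constant, $d\ge16\ell$ and $1\le\alpha\le\beta^{-1/20}$. For every $n$,*

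$$\min\left\{1,\ \alpha\sqrt{\frac{d\ell}n}+\Big(\frac{\alpha d}{\sqrt\beta\,n\,\ell}\Big)^{2/3}\right\}\lesssim\sup_P\mathfrak R_n(\mathcal G_\alpha)\lesssim\alpha\sqrt{\frac{d\ell}n}+\Big(\frac{\alpha d}{\sqrt\beta\,n}\Big)^{2/3},$$

*where $P$ ranges over the $\beta$-retentive distributions on $\mathbb R^d$.*

Finally, when $\beta=0$, neither constraint in Theorem 3 can be omitted. With only one of them, the gap can be of constant order for every $n$, already in $\mathbb R^3$ (Appendix D).

## 5 Conclusion

At leading order, poor retentiveness costs a factor of $\sqrt{\log(1/\beta)}$, and this is sharp. Polynomial dependence on $1/\beta$ survives only in a term that decays faster in $n$, and the empirical dropout penalty removes that term. We have not determined its exact logarithmic factor, nor its size when $d$ is small compared with $\log(1/\beta)$.

# Supplementary Materials

## A Auxiliary Results

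The first three lemmas are known results.

**Lemma 1** (Ledoux and Talagrand, 1991; Mohri et al., 2018).

*(i) If $\phi_1,\dots,\phi_n$ are 1-Lipschitz and vanish at zero, then for every bounded $\mathcal Z\subset\mathbb R^n$,*
$$\mathbb E\sup_{z\in\mathcal Z}\sum_i\epsilon_i\phi_i(z_i)\le\mathbb E\sup_{z\in\mathcal Z}\sum_i\epsilon_iz_i.$$
*With absolute values around both sums, this holds with a factor $2$ on the right.*

*(ii) For a fixed class $\mathcal G$ of functions into $[-1,1]$, let $\Gamma=\sup_{g\in\mathcal G}[L(g)-\widehat L(g)]$. Then $\mathbb E\Gamma\le8\mathfrak R_n(\mathcal G)$, and $\Gamma\le\mathbb E\Gamma+4\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.*

**Lemma 2.** *Consider a class of functions $f$ with $|f|\le T$ and $\mathbb Ef^2\le1$, and let $Z=\sup_f|\sum_i\epsilon_if(x_i)|$.*

*(i) (Bousquet, 2002.) For $t>0$, $\ \mathbb P(Z>2\mathbb EZ+\sqrt{2nt}+2Tt)\le e^{-t}$.*

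*(ii) (Chernozhukov et al., 2014, Corollary 5.1, with van der Vaart and Wellner, 1996, Theorem 2.6.7.) If $T\ge1$, $k\ge1$ and the class has pseudo-dimension at most $k$, then $\mathbb EZ\lesssim\sqrt{nk\log(eT)}+Tk\log(eT)$.*

**Lemma 3** (Warren's bound; see Goldberg and Jerrum, 1995). *Any $N\ge k$ polynomials of degree at most two in $k$ real variables realize at most $(16eN/k)^k$ sign patterns in $\{-1,0,1\}^N$.*

The next proposition is used for both Theorem 1 and Theorem 3. Let $\mathcal H\subset L_2(P)$ be closed under multiplication by positive scalars, and define

$$W(T)=\mathbb E\sup_{h\in\mathcal H:\ \mathbb Eh^2\le1}\Big|\sum_{i=1}^n\epsilon_i\Pi_Th(x_i)\Big|.$$

**Proposition 1 (Truncation).** *Fix $T>0$. With probability at least $1-\delta$, every finite sum $f=\sum_ju_jh_j$ with $h_j\in\mathcal H$, $\sum_j|u_j|\|h_j\|_{L_2(P)}\le\alpha$ and $\sum_j|u_j|\|h_j\|_{L_2(P_n)}\le\alpha$ satisfies*

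$$L(\Pi f)-\widehat L(\Pi f)\le\frac{16\alpha W(T)}n+\frac{4\alpha}T+4\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*Proof.* Let $b_j=\|h_j\|_{L_2(P)}+\|h_j\|_{L_2(P_n)}$, so that $\sum_j|u_j|b_j\le2\alpha$. Terms with $b_j=0$ affect neither risk and may be deleted. Set

$$f^T=\sum_ju_jb_j\,\Pi_T(h_j/b_j).$$

Each $h_j/b_j$ has second moment at most one under both $P$ and $P_n$. Since $|z-\Pi_Tz|\le z^2/(4T)$, both $\mathbb E|f-f^T|$ and $\widehat{\mathbb E}|f-f^T|$ are at most $\alpha/(2T)$. The map $z\mapsto(y-\Pi z)^2$ is 4-Lipschitz, so replacing $f$ by $f^T$ changes the gap by at most $4\alpha/T$.

Although $f^T$ depends on the sample, it belongs to a fixed class, namely $2\alpha$ times the symmetric convex hull of $\{\Pi_Th:h\in\mathcal H,\ \mathbb Eh^2\le1\}$. This class has Rademacher complexity $2\alpha W(T)/n$, and clipping does not increase it by Lemma 1(i). Lemma 1(ii) gives the claim. ∎

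Suppose that $\mathcal H$ has pseudo-dimension $O(d)$ and that $n\ge d$. Composing with the monotone map $\Pi_T$ does not increase the pseudo-dimension. Take $T=\sqrt{n/(d\log(en/d))}$, so that $T\ge1$ and $\log(eT)\le\log(en/d)$. Lemma 2(ii) then gives

$$\frac{W(T)}n+\frac1T\lesssim\sqrt{\frac{d\log(en/d)}n}.\tag{6}$$

## B Matrix Sensing

*Proof of Theorem 1.* Let $\mathcal H=\{A\mapsto u^\top Av\}$. For fixed $A$ and $t$, the expression $u^\top Av-t$ is a quadratic polynomial in $d$ variables. If $N\ge d$ pairs $(A,t)$ are shattered, Lemma 3 gives $2^N\le(16eN/d)^d$, which forces $N<9d$. Hence $\mathcal H$ has pseudo-dimension $O(d)$.

Write $f_{U,V}=\sum_jh_j$ with $h_j(A)=u_j^\top Av_j$. By the Cauchy–Schwarz inequality, $\sum_j\|h_j\|_{L_2(P)}\le\sqrt{d_1R}\le\alpha$, and likewise under $P_n$. Apply Proposition 1 and (6). ∎

## C Non-linear Neural Networks

The input lies in the range of $C$ almost surely. Restricting to this range and whitening preserves the networks, their complexities and retentiveness. We therefore assume that $x\in\mathbb R^d$ and $\mathbb E\,xx^\top=I$.

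Let $\mathcal H=\{x\mapsto\sigma(v^\top x)\}$ and $K=\{v:a(v)\le1\}$. Assume $\beta>0$ until the proof of Theorem 3. The function $a$ is convex, and $\sqrt\beta\|v\|\le a(v)\le\|v\|$. Thus $K$ is a convex body contained in the ball of radius $\beta^{-1/2}$.

We first bound the contribution of truncated neurons.

**Lemma 4.** *For every $T>0$, $\ W(T)\lesssim\sqrt{nd\ell}+Td\ell$.*

*Proof.* By the volume bound, $K$ has a 1-net $\mathcal N\subset K$ of size at most $(1+2\beta^{-1/2})^d\le e^{d\ell}$. Let $\phi=\Pi_T\circ\sigma$. For $v_0\in\mathcal N$, put

$$Z_{v_0}=\sup_{v\in K,\ \|v-v_0\|\le1}\Big|\sum_i\epsilon_i\phi(v^\top x_i)\Big|.$$

Apply Lemma 1(i) to the maps $z\mapsto\phi(v_0^\top x_i+z)-\phi(v_0^\top x_i)$. This gives

$$\mathbb EZ_{v_0}\le\mathbb E\Big|\sum_i\epsilon_i\phi(v_0^\top x_i)\Big|+2\,\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|\le3\sqrt{nd}.$$

By Lemma 2(i) and a union bound, with probability at least $1-e^{-s}$,

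$$\max_{v_0\in\mathcal N}Z_{v_0}\le6\sqrt{nd}+\sqrt{2n(d\ell+s)}+2T(d\ell+s).$$

Integrating over $s>0$ proves the lemma. ∎

To handle the part above the truncation level, fix a set $\mathcal A\subset\mathbb R^d$ and define

$$S(\mathcal A)=\mathbb E\sup_{v\in K}\Big|\sum_{i:\,x_i\in\mathcal A}\epsilon_i\sigma(v^\top x_i)\Big|,\qquad N(t)=\mathbb E\sup_{v\in K}\#\{i:x_i\in\mathcal A,\ v^\top x_i>t\}.$$

We have $\sigma(z)=\Pi_T\sigma(z)+\int_T^\infty\mathbf 1\{z>t\}\,dt$. By Jensen's inequality, deleting terms from a Rademacher sum does not increase its expected supremum. Hence

$$S(\mathcal A)\le W(T)+\int_T^\infty N(t)\,dt.\tag{7}$$

We bound $N(t)$ by a change of measure.

**Lemma 5.** *Fix $t>0$. Let $\mathcal E_\omega\subset\mathbb R^d$ be a measurable family of sets, and let $Q_\circ$ and $Q_v$, $v\in K$, be probability laws for $\omega$, all chosen independently of the sample. Suppose that for each $v\in K$:*

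1. *$\mathrm{KL}(Q_v\|Q_\circ)\le\kappa$;*
2. *$Q_v\{\omega:x\in\mathcal E_\omega\}\ge1/2$ whenever $x\in\mathcal A$ and $v^\top x>t$;*
3. *$\int P(\mathcal E_\omega)\,dQ_v(\omega)\le q$.*

*Then $N(t)\le2(ne^\lambda q+\kappa)/\lambda$ for every $\lambda>0$.*

*Proof.* Let $F(\omega)=\lambda\sum_i\mathbf 1\{x_i\in\mathcal E_\omega\}-ne^\lambda P(\mathcal E_\omega)$. The binomial moment generating function gives $\mathbb Ee^{F(\omega)}\le1$. For every sample and every $v\in K$, the hypotheses and the Donsker–Varadhan inequality give

$$\frac\lambda2\,\#\{i:x_i\in\mathcal A,\ v^\top x_i>t\}-ne^\lambda q\le\int F\,dQ_v\le\kappa+\log\int e^F\,dQ_\circ.$$

The last logarithm does not depend on $v$, and its expectation is at most zero by Jensen's inequality. ∎

Let $\xi$ be uniform on $K$. For $\rho>0$, define

$$\mathcal B_\rho=\{x:\|x\|^2\le\beta d\rho^2\},$$

$$\mathcal A_\rho=\{x\in\mathcal B_\rho:\ \mathbb E_\xi(\xi^\top x)^2\le\rho^2,\ \ \mathbb E_\xi\,\sigma(\xi^\top x)^2\le\beta\rho^2\}.$$

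The three constrained quantities have means at most $d$, $1/\beta$ and $1$ under $P$. Markov's inequality therefore gives

$$P(\mathcal A_\rho^c)\le\frac3{\beta\rho^2}.\tag{8}$$

**Lemma 6 (Large activations).** *Let $\lambda>0$. If $\mathcal A\subset\mathcal A_\rho$, then for all $t>0$,*

$$N(t)\le\frac2\lambda\left[ne^\lambda\Big(\frac{16}{t^2}+\frac\beta{\rho^2}\Big)+2d\log\Big(1+\frac{4\rho}t\Big)\right].\tag{9}$$

*If $\mathcal A\subset\mathcal B_\rho$, then for all $t\ge\rho$,*

$$N(t)\le\frac2{\lambda t^2}\left[5ne^\lambda+4d\rho^2\Big(\ell+2\log\frac t\rho\Big)\right].\tag{10}$$

*Proof.* We verify the hypotheses of Lemma 5 for two choices of perturbation.

*Uniform perturbation.* Put $s=t/(4\rho)$. Let $Q_v$ be the law of $\omega=(v+s\xi_1,\,v+s\xi_2)$, where $\xi_1,\xi_2$ are independent copies of $\xi$. Let $Q_\circ$ be uniform on $(1+s)K\times(1+s)K$. Convexity gives $v+sK\subset(1+s)K$, so the divergence is $\kappa=2d\log(1+1/s)$. Take

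$$\mathcal E_\omega=\{x\in\mathcal A:\ \omega_1^\top x>t/2\ \text{ and }\ \omega_2^\top x>t/2\}.$$

Suppose $x\in\mathcal A$ and $v^\top x>t$. The $j$th inequality can fail only if $\xi_j^\top x<-2\rho$, which has probability at most $1/4$ by the definition of $\mathcal A_\rho$. This proves the second hypothesis.

For the third, let $p(x)=\mathbb P_\xi(\xi^\top x>\rho)$. Markov's inequality gives $p\le\beta$ on $\mathcal A_\rho$ and $\mathbb E\,p(x)\le\rho^{-2}$. If $x\in\mathcal E_\omega$, then either $v^\top x>t/4$, or both $\xi_1^\top x$ and $\xi_2^\top x$ exceed $\rho$. Hence

$$\int P(\mathcal E_\omega)\,dQ_v\le\frac{16}{t^2}+\mathbb E\big[\mathbf 1_{\mathcal A}(x)\,p(x)^2\big]\le\frac{16}{t^2}+\frac\beta{\rho^2}.$$

This proves (9).

*Gaussian perturbation.* Put $b^2=\beta d\rho^2$, $\ell_t=\ell+2\log(t/\rho)\ge1$ and $s^2=t^2/(8\ell_tb^2)$. Take $Q_v=\mathsf N(v,s^2I)$, $Q_\circ=\mathsf N(0,s^2I)$ and $\mathcal E_\omega=\{x\in\mathcal A:\omega^\top x>t\}$. The divergence is $\|v\|^2/(2s^2)\le4\ell_td\rho^2/t^2$. The second hypothesis holds by symmetry of the Gaussian.

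For $z\ge1$ we have $e^{-\ell_tz}\le e^{-\ell_t}/z$. Thus, for $0<\|x\|\le b$,

$$Q_v\{(\omega-v)^\top x>t/2\}\le e^{-\ell_tb^2/\|x\|^2}\le e^{-\ell_t}\|x\|^2/b^2.$$

The right side has mean $e^{-\ell_t}/(\beta\rho^2)\le t^{-2}$ under $P$. Also $P(v^\top x>t/2)\le4/t^2$. The third hypothesis therefore holds with $q=5/t^2$, which proves (10). ∎

**Proposition 2.** *For every $\theta\ge1$,*

$$\mathfrak R_n(\mathcal G_\alpha)\lesssim\alpha\sqrt{\frac dn}\left(\sqrt\ell+\frac{\theta\log(e\ell)}{\log(e\theta)}+\frac\eta{\theta^2}\right),\qquad\text{where }\eta=\frac1{\alpha\beta}\sqrt{\frac dn}.$$

*Proof.* Set $\tau=\sqrt{n/d}$, $\rho=\theta\tau$, $T=\tau/\sqrt\ell$ and $\mathcal A=\mathcal A_\rho$. Note that $n/\tau=d\tau=\sqrt{nd}$. Lemma 4 gives $W(T)\lesssim\sqrt{nd\ell}$. We split the integral in (7) into three ranges.

On $[T,\tau]$, use (9) with $\lambda=1$ and the inequality $\log(1+z)\le\sqrt z$:

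$$\int_T^\tau N(t)\,dt\lesssim\frac nT+\frac{n\tau}{\rho^2}+d\sqrt{\rho\tau}\lesssim\sqrt{nd}\,\big(\sqrt\ell+\sqrt\theta\big).$$

On $[\tau,\ell\rho]$, use (9) with $\lambda=\log(e\theta)$. Since $\beta\ell\le1$ and $\int_0^{\ell\rho}\log(1+4\rho/t)\,dt\le4\rho\log(e\ell)$,

$$\int_\tau^{\ell\rho}N(t)\,dt\lesssim\frac1\lambda\left(\frac{n\theta}\tau+\frac{n\theta\beta\ell}\rho+d\rho\log(e\ell)\right)\lesssim\sqrt{nd}\ \frac{\theta\log(e\ell)}{\log(e\theta)}.$$

On $[\ell\rho,\infty)$, use (10) with the same $\lambda$. Since $\int_\ell^\infty(\ell+2\log z)z^{-2}\,dz\le3$,

$$\int_{\ell\rho}^\infty N(t)\,dt\lesssim\frac1\lambda\left(\frac{n\theta}{\ell\rho}+d\rho\right)\lesssim\sqrt{nd}\ \frac\theta{\log(e\theta)}.$$

As $\sqrt\theta\le2\theta/\log(e\theta)$, these estimates give

$$S(\mathcal A)\lesssim\sqrt{nd}\left(\sqrt\ell+\frac{\theta\log(e\ell)}{\log(e\theta)}\right).$$

By homogeneity, every $f\in\mathcal F_\alpha$ can be written as $\sum_jc_j\sigma(v_j^\top x)$ with $v_j\in K$ and $\sum_j|c_j|\le\alpha$. For the sample points in $\mathcal A$, remove the clipping by Lemma 1(i). For the other points, use $|g|\le1$. This gives

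$$\mathfrak R_n(\mathcal G_\alpha)\le\frac{\alpha S(\mathcal A)}n+P(\mathcal A^c).$$

By (8), the last term is at most $3d/(\beta n\theta^2)=3\alpha\sqrt{d/n}\;\eta/\theta^2$. ∎

*Proof of Theorem 2 and Corollary 1.* Observe that $\alpha\sqrt{d/n}\;\eta^{1/3}=(\alpha d/(\sqrt\beta\,n))^{2/3}$.

For (2), take $\theta=\max\{\sqrt\ell,\eta^{1/3}\}$ in Proposition 2. Then $\log(e\ell)/\log(e\theta)\le2$ and $\eta/\theta^2\le\eta^{1/3}$, which proves (2). Corollary 1 follows by Lemma 1(ii).

For (3), the condition on $n$ gives $\eta\ge\beta^{-1/2}$. Take $\theta=(\eta\ell/\log(e\ell))^{1/3}$. Then $\theta\ge\beta^{-1/6}$, so $\log(e\theta)\ge\ell/6$. The last two terms in the parentheses of Proposition 2 are therefore $\lesssim\eta^{1/3}(\log(e\ell)/\ell)^{2/3}$. So is the first, because $\sqrt\ell\lesssim\beta^{-1/6}\ell^{-2/3}$.

For (4), take

$$\mathcal A=\{x:\|x\|\le r\},\qquad T=\rho=\max\Big\{\sqrt{n/(d\ell)},\ r/\sqrt{\beta d}\Big\}.$$

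Then $\mathcal A\subset\mathcal B_\rho$. Combining (7), Lemma 4 and (10) with $\lambda=1$ gives

$$S(\mathcal A)\lesssim\sqrt{nd\ell}+\frac n\rho+d\rho\ell\lesssim\sqrt{nd\ell}+r\ell\sqrt{d/\beta}.$$

Lemma 1(i) and the bound $\|v\|\le\beta^{-1/2}$ on $K$ give

$$S(\mathcal A^c)\le\frac2{\sqrt\beta}\,\mathbb E\Big\|\sum_{i:\,x_i\notin\mathcal A}\epsilon_ix_i\Big\|\le2\sqrt{\frac{n\,\mathbb E[\|x\|^2\mathbf 1_{\mathcal A^c}(x)]}\beta}.$$

Finally, $\mathfrak R_n(\mathcal F_\alpha)\le\alpha\,(S(\mathcal A)+S(\mathcal A^c))/n$. ∎

*Proof of Theorem 3.* If $D=1/\beta$, apply Proposition 1 and Lemma 4 with $T=\sqrt{n/(d\ell)}$. Otherwise $D=n/d$. The class $\mathcal H$ is a monotone function composed with a $d$-dimensional linear space, so its pseudo-dimension is at most $d$. Apply Proposition 1 and (6), neither of which uses retentiveness. ∎

## D Lower Bounds

All the examples come from one construction.

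**The distribution.** Let $z_1,\dots,z_M\in\mathbb R^b$ be unit vectors with $z_j^\top z_{j'}\le1-\gamma$ for $j\ne j'$, where $0<\gamma\le1$ and $\beta M\le\gamma^2$. Choose an integer $k\ge1$ with $k(b+1)\le d$, and $q>0$ with $\mu:=kMq\le1/2$. Define

$$x_{l,j}=e_l\otimes(z_j,1),\qquad l\le k,\ j\le M,$$

padded with zeros to lie in $\mathbb R^d$. We call these points *positive* and their opposites *negative*. The positive points with the same index $l$ form a *block*.

Give each positive point mass $q$ and each negative point mass $q\beta/(1-\beta)$, and put the remaining mass at the origin. Each point of an antipodal pair carries at least a $\beta$ fraction of the mass of that pair, so $P$ is $\beta$-retentive. The negative points have total mass $\mu_-\le2\beta\mu$, and hence

$$4\mu_-/\gamma^2\le8kq.\tag{11}$$

**The networks.** For a set $J$ of positive points with at most one point in each block, let

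$$v_J=\frac1\gamma\sum_{x_{l,j}\in J}e_l\otimes(z_j,\gamma-1).$$

Then $v_J^\top x=1$ on $J$, and $v_J^\top x\in[-2/\gamma,0]$ on the other positive points. The neuron $\sigma(v_J^\top x)$ therefore equals $\mathbf 1_J$ on the positive points and is at most $2/\gamma$ on the negative points. By (11), $a(v_J)^2\le9kq$.

A set $B$ with at most $m$ positive points in each block splits into $m$ such sets $J$. Adding their neurons gives a network $w_B$ that equals $\mathbf 1_B$ on the positive points and satisfies

$$\alpha(w_B)\le3m\sqrt{kq}.\tag{12}$$

**The gap.** Let the label be a constant $y\in\{0,1\}$, and let $N_-$ be the number of negative sample points. Suppose that $B$ is determined by $N_-$ and the sample counts of the positive points.

The function $\psi=(y-g_{w_B})^2-y^2$ equals $(1-2y)\mathbf 1_B$ on the positive points and at the origin, and $|\psi|\le1$ everywhere. Given the information that determines $B$, the negative sample points are uniform on the negative points. Their conditional expected contribution to the gap is thus $\mu_--N_-/n$ times an average of $\psi$. Since $\mathbb E|\mu_--N_-/n|\le\min\{n^{-1/2},2\mu_-\}$, we obtain

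$$\mathbb E\big[L(g_{w_B})-\widehat L(g_{w_B})\big]\ge(1-2y)\,\mathbb E\big[P(B)-P_n(B)\big]-\min\{n^{-1/2},\,4\beta\mu\}.\tag{13}$$

In both parts of the proof, we fix in each block $m$ disjoint groups of $G=\lfloor M/m\rfloor$ points, and $B$ takes at most one point from each group. The constant $D_0$ is taken sufficiently large.

*Proof of Theorem 4(a).* Let the $z_j$ be $M=\lfloor D^{1/5}\rfloor$ equally spaced points on the unit circle. Since $1-\cos(2\pi/M)\ge8/M^2$, we may take $\gamma=8/M^2$. Then $\beta M\le M^{-4}\le\gamma^2$. Set

$$y=0,\qquad k=\lfloor d/3\rfloor,\qquad q=\frac1{2kM},\qquad m=\Big\lfloor\frac{\alpha\sqrt M}6\Big\rfloor.$$

The assumptions give $m\ge\alpha\sqrt M/12$, $D^{1/20}\le G\le D^{1/5}$ and $\nu:=nq\ge D^{4/5}$.

Call a positive point *light* if its count is at most $\nu-\sqrt{(\nu\log G)/2}$. Each count is binomial with mean $\nu$ and variance at least $\nu/2$. By the Berry–Esseen theorem, a point is light with probability at least

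$$\Phi\big(-\sqrt{\log G}\big)-O(D^{-2/5})\ge1/G,$$

where $\Phi$ is the standard normal distribution function. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, the probability that several counts all exceed a threshold is at most the product of the individual probabilities. Each group therefore contains a light point with probability at least $1-1/e$.

By Markov's inequality, the event $\{N_-\le4n\mu_-\}$ has probability at least $3/4$. On this event, let $B$ contain the first light point of every group that has one. Otherwise let $B$ be empty and use the zero network. Each group contributes a point with probability at least $1-1/e-1/4\ge1/3$.

Light points have counts at most $nq$. By (11), each neuron used satisfies $\widehat a(v_J)^2\le kq+16\mu_-/\gamma^2\le33kq$. Together with (12), this gives

$$\max\{\alpha(w_B),\widehat\alpha(w_B)\}\le6m\sqrt{kq}\le\alpha.$$

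Moreover,

$$\mathbb E\big[P(B)-P_n(B)\big]\ge\frac{km}{3n}\sqrt{\frac{\nu\log G}2}=\frac m6\sqrt{\frac{k\log G}{Mn}}\gtrsim\alpha\sqrt{\frac{d\log D}n}.$$

For large $D_0$, the term $n^{-1/2}$ in (13) is at most half of this lower bound, which proves the claim. ∎

*Proof of Theorem 4(b).* Take $\gamma=1/2$, $M=\lfloor1/(4\beta)\rfloor\ge1/(8\beta)$ and $b=\lceil16\log M\rceil$. Two independent uniform points of $\{\pm b^{-1/2}\}^b$ have inner product above $1/2$ with probability at most $e^{-b/8}\le M^{-2}$. A union bound shows that suitable vectors $z_j$ exist. Since $b+1\le16\ell$, we may take $k=\lfloor d/(16\ell)\rfloor\ge d/(32\ell)$. Set

$$y=1,\qquad\mu=\frac1{100}\min\left\{1,\Big(\frac{\alpha d}{\sqrt\beta\,n\,\ell}\Big)^{2/3}\right\},\qquad q=\frac\mu{kM},\qquad m=\Big\lceil\frac{n\mu}k\Big\rceil.$$

The assumption on $n$ gives

$$nq\le\frac{256\,n\ell\beta\mu}d\le2.56\Big(\frac{\alpha^2\beta^2\ell n}d\Big)^{1/3}\le\frac12.$$

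Hence $m=\lceil nqM\rceil\le M$. By (12),

$$\alpha(w_B)\le3\sqrt{\frac\mu M}+\frac{3n\mu^{3/2}}{k\sqrt M}\le0.3+\frac{96\sqrt8}{1000}\,\alpha\le\alpha.$$

From each group, let $B$ take the point of least index that occurs in the sample, if there is one. We have $nqG\le1$ and $G\ge M/(2m)$. A group therefore contributes with probability at least

$$1-e^{-nqG}\ge\frac{nqG}2\ge\frac{nqM}{4m}.$$

Summing over the $km$ groups gives $\mathbb E|B|\ge n\mu/4$. Also $P_n(B)-P(B)\ge|B|(1/n-q)\ge|B|/(2n)$. By (13), the expected gap is at least $\mu/8-4\beta\mu\ge\mu/16$. ∎

*Proof of Corollary 2.* The upper bound is (2). By Lemma 1(ii), both parts of Theorem 4 give lower bounds on $\mathfrak R_n(\mathcal G_\alpha)$. Put $X=\alpha^2\beta^2n/d$. In the claimed lower bound, the ratio of the second summand to the first is $(X\ell^7)^{-1/6}$.

If $X\le\ell^{-7}$, the second summand dominates. For small $\beta$ we have $X\ell\le1/216$, so part (b) applies. If $X>\ell^{-7}$, the first summand dominates. Then $n/d\ge\ell^{-7}\beta^{-19/10}\ge1/\beta$ for small $\beta$, so part (a) applies with $D=1/\beta$. ∎

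**Necessity of both constraints in Theorem 3.** Use the circle construction with $\beta=0$, $k=1$ and $q=1/(2M)$, where $M\ge4n$.

First let $y=0$, and let $B$ consist of the unsampled positive points. Then $\widehat\alpha(w_B)=0$, while the gap is $P(B)\ge3/8$.

Next let $y=1$, and let $B$ consist of the sampled positive points. The expected gap is at least $1/2-nq\ge3/8$. By (12), $\alpha(w_B)\le3n/\sqrt{2M}$, which is arbitrarily small for large $M$.
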